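\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Av}{Av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Majorizing Measures via Estimation:\\ An Ellipsoid Theorem for Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
Maurey's empirical method bounds the entropy of a convex hull one scale at a time, and chaining with these bounds loses logarithms. Talagrand's Ellipsoid Theorem reduces such losses, but it needs uniform convexity, which the $\ell_1$-ball lacks. We replace uniform convexity by an argument from statistics. We first show that, on every metric space, each chaining functional $\gamma_{\alpha,\beta}$ with $\beta\le\alpha$ is equivalent to the best trade-off between the information in one observation and the accuracy of estimation from repeated observations. We deduce that $\gamma_{2,2}(\conv T)$ is bounded by a multiple of $\gamma_{2,1}(T)$ in every Banach space of type 2, and we prove the analogue for type $p$. For spaces $L_p(E)$, this inequality characterizes type. It also gives the optimal logarithmic exponent in Talagrand's convex hull problem for smooth spaces, whose original form was recently disproved. Finally, we show that $\gamma_{2,2}$ controls quadratic Rademacher processes, and we obtain bounds for correlated covariables and for smooth nonlinear models.
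\end{abstract}

\section{Introduction}

We construct Majorizing Measures on convex hulls. The model case is the cocube
\[
\Theta:=\{\theta\in\mr^l:\Vert\theta\Vert_1\le M\},
\]
which indexes the Rademacher processes of $\ell_1$-regularized estimation. The distance on $\Theta$ is dictated by the process and need not be Euclidean.

Two chaining bounds are available, and Lederer \cite{Lederer} applies both. The first combines the entropy integral with Maurey's empirical method \cite{Pisier,Carl}, in which a point of $\Theta$ is approximated by an average of random vertices. This is very general, but the worst case is paid for at every scale. The second is the Ellipsoid Theorem \cite{Tal94}. For a 2-convex body, it shows that the sum of the squared contributions of all scales is of no larger order than the worst-case contribution of a single scale. The cocube is not uniformly convex, so \cite{Lederer} can use this theorem only if the covariables fit into a small ellipsoid, and names this as the obstacle to further progress.

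In a Hilbert space the obstacle can be bypassed. There, Talagrand's functional $\gamma_2$ is equivalent to the Gaussian width \cite{Tal87}, which does not change under convex hulls; see \cite{vdG} for statistical consequences and \cite{vH} for a geometric approach to chaining on convex sets. Talagrand \cite[Research Problem 2.11.3]{TalBook} asked whether $\gamma_2(\conv T)$ is still bounded by a multiple of $\gamma_2(T)$ in a 2-smooth space. Zhang and Zhao \cite{ZZ} recently answered this in the negative, already in $L_s$ for $2<s<\infty$. This leaves open what is true for convex hulls beyond the entropy bound.

We show that Maurey's bound can always be upgraded in the manner of the Ellipsoid Theorem. The idea is to read Maurey's random vertices as observations and their average as an estimator. In the second part, we prove that every estimator produces a Majorizing Measure and that, up to constants, nothing is lost by constructing Majorizing Measures in this way. The third part treats convex hulls and the fourth Rademacher processes.

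\paragraph{Notation:} We write $K$ for universal constants and $K_\alpha$ for constants depending only on $\alpha$; their values may change. The $\epsilon_i$ are independent Rademacher variables. In a pseudometric space $(T,d)$, we denote the closed balls by $B(t,r)$ and the diameter by $\Delta(T)$. Given a probability measure $\mu$ on $T$, we put $h_t(r):=\log(1/\mu(B(t,r)))$. For finite $T$ and $\alpha,\beta\ge1$, let
\[
\gamma_{\alpha,\beta}(T):=\inf_\mu\max_{t\in T}\left(\int_0^\infty r^{\beta-1}h_t(r)^{\beta/\alpha}\,dr\right)^{1/\beta}.
\]
For infinite $T$, we take the supremum over finite subsets. Thus $\gamma_{2,1}$ is the usual $\gamma_2$, and $\gamma_{2,2}$ is the functional of the Ellipsoid Theorem. These functionals do not increase under contractions, and they at most double on passing to a subset. Moreover,
\begin{equation}\label{eq.basic}
\gamma_{\alpha,1}(T)\le\Delta(T)(\log|T|)^{1/\alpha},\qquad
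\gamma_{\alpha,\beta}(T)\ge\frac{r}{3}(\log N)^{1/\alpha}
\end{equation}
if $T$ contains $N$ points at mutual distance at least $r$. For the first bound take $\mu$ uniform. For the second, note that one of $N$ disjoint open balls of radius $r/2$ has mass at most $1/N$. In particular, $\Delta(T)\le5\gamma_{\alpha,\beta}(T)$.

An \emph{experiment} on a finite set $T$ is a family $(P_t)_{t\in T}$ of probability measures on a countable set, together with $T$-valued estimators $\hat t_0,\hat t_1,\dots$, where $\hat t_j$ is a function of $2^j$ observations. Its \emph{information radius} and its \emph{median errors} are
\[
H:=\inf_Q\max_{t\in T}\KL(P_t,Q),\qquad
r_j(t):=\min\Big\{r\ge0:P_t^{\otimes2^j}\big(d(\hat t_j,t)\le r\big)\ge\tfrac12\Big\}.
\]
Here $\KL$ is the Kullback--Leibler divergence and $Q$ ranges over probability measures.

For $1<p\le2$, the type $p$ constant $\tau_p(E)$ of a Banach space $E$ is the least $\tau$ such that $\me\Vert\sum\epsilon_ix_i\Vert^p\le\tau^p\sum\Vert x_i\Vert^p$ for all finite sequences in $E$. Every $p$-smooth space has type $p$. We refer to \cite{LT} for standard facts on type.

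\paragraph{Main Results:} In Section~\ref{sec.est}, we prove a statistical description of the chaining functionals:

\begin{theorem}\label{thm.est}
Let $(T,d)$ be a finite pseudometric space, $1\le\beta\le\alpha$ and $1/q:=1/\beta-1/\alpha$. Then
\[
\frac1K\gamma_{\alpha,\beta}(T)\le
\inf\,(1+H)^{1/\alpha}\Big(\Delta(T)+\max_{t\in T}\big\Vert(2^{j/\alpha}r_j(t))_{j\ge0}\big\Vert_q\Big)
\le K_\alpha\gamma_{\alpha,\beta}(T),
\]
where the infimum is over all experiments on $T$.
\end{theorem}

For $\beta=\alpha$ we have $q=\infty$. So, for a space of diameter one, $\gamma_{2,2}^2$ measures how much information per observation is needed to estimate at the parametric rate. Likewise, $\gamma_{2,1}^2$ is the least product of information and cumulative squared error. Fano's inequality gives the corresponding statement for the entropy at a single scale (see \cite{YB}). The point of Theorem~\ref{thm.est} is that all scales draw on one common budget $H$. A different link between Majorizing Measures and information, through codes, is developed in \cite{CR}.

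The Ellipsoid Theorem for convex hulls follows in Section~\ref{sec.hull}:

\begin{theorem}\label{thm.hull}
Let $1<p\le2$ and $1/p+1/\alpha=1$. Every subset $T$ of a Banach space $E$ of type $p$ satisfies
\begin{equation}\label{eq.hull}
\gamma_{\alpha,\alpha}(\conv T)\le K\tau_p(E)\,\gamma_{\alpha,1}(T).
\end{equation}
Conversely, let $E$ be any Banach space. If $\gamma_{\alpha,\alpha}(\conv T)\le C\gamma_{\alpha,1}(T)$ for all finite $T\subset L_p([0,1];E)$, then $\tau_p(E)\le KC$.
\end{theorem}

Since $E$ and $L_p([0,1];E)$ have the same type $p$ constant, the best constant in \eqref{eq.hull} for the latter space is of order $\tau_p(E)$. No convexity or smoothness of the norm is assumed, and neither the dimension nor the cardinality of $T$ appears. In Section~\ref{sec.tal}, we return to Talagrand's question:

\begin{theorem}\label{thm.tal}
Let $p$ and $\alpha$ be as in Theorem~\ref{thm.hull}. If $T\subset E$ lies in a subspace of dimension $m$, then
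\begin{equation}\label{eq.tal}
\gamma_{\alpha,1}(\conv T)\le K\tau_p(E)(\log2m)^{1/p}\,\gamma_{\alpha,1}(T).
\end{equation}
On the other hand, for $2\le s<\infty$ and every integer $J\ge1$, the type $p$ space $\ell_s(\ell_p)$ contains a set $T$ of $4^J$ points such that
\begin{equation}\label{eq.lower}
\gamma_{\alpha,\beta}(\conv T)\ge K_\alpha^{-1}J^{1/\beta-1/\alpha-1/s}\,\gamma_{\alpha,1}(T)\qquad\text{for }1\le\beta\le\alpha.
\end{equation}
\end{theorem}

As $s$ may be arbitrarily large, no $\gamma_{\alpha,\beta}$ with $\beta<\alpha$ can stand on the left of \eqref{eq.hull}, and the exponent $1/p$ in \eqref{eq.tal} cannot be lowered. For $p=2$, the examples lie in 2-smooth spaces. For $N$ points in the unit ball of such a space, Maurey's method and the entropy integral give $\gamma_2(\conv T)=O((\log N)^{3/2})$, while the examples of \cite{ZZ} reach exponents below $3/4$. By Theorem~\ref{thm.tal}, the optimal exponent for this class of spaces is $1$.

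For quadratic processes, even the logarithm in \eqref{eq.tal} can be avoided, because $\gamma_{2,2}$ controls them directly. This is shown in Section~\ref{sec.sq}:

\begin{theorem}\label{thm.sq}
Let $0\in F\subset\mr^n$ and $0<\delta\le1$. Then
\[
\me\sup_{f\in F}\left(\Big|\sum_{i=1}^n\epsilon_if_i^2\Big|-\delta\sum_{i=1}^nf_i^2\right)
\le K\,\frac{\log(2/\delta)}{\delta}\,\gamma_{2,2}(F,\Vert\cdot\Vert_\infty)^2.
\]
\end{theorem}

The usual chaining bound for this process involves $\gamma_{2,1}$ (see \cite{RV}). Improvements are known for 2-convex bodies \cite{GMPT} and for bounded orthonormal systems \cite{HR,BIK}. Theorems~\ref{thm.est}, \ref{thm.hull} and \ref{thm.sq} together cover models on the cocube that have no linear structure, and they give bounds independent of $l$ for correlated covariables.

\section{Majorizing Measures and Estimation}

This part has two sections. The first contains the inequality on which the paper rests. The second contains the reverse construction and the proof of Theorem~\ref{thm.est}.

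\subsection{Refinement of Fano's Inequality}

Fano's inequality uses the mutual information between the parameter and a sample of size $k$, which may be of order $kH$ for many $k$ at once. We use the mutual information between two samples instead. It still controls the entropy, since both samples lead to nearly the same estimate, and it telescopes. Telescoping information of this kind is familiar from correlation rounding \cite{RT} and from the entropy decrement argument \cite{Tao}.

\begin{lemma}\label{lem.fano}
For every experiment on a finite pseudometric space $T$, there is a probability measure $\mu$ on $T$ such that
\[
\sum_{j\ge0}2^{-j}\log\frac1{\mu(B(t,3r_j(t)))}\le16(1+H)\qquad\text{for all }t\in T.
\]
\end{lemma}

\begin{proof}
Assume $H<\infty$ and call the left-hand side $\Phi(\mu,t)$. On the convex set of measures with full support, $\Phi(\cdot,t)$ is finite and convex. Since $T$ is finite, the minimax theorem gives
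\[
\inf_\mu\max_t\Phi(\mu,t)=\sup_\nu\inf_\mu\sum_t\nu(t)\Phi(\mu,t),
\]
with $\nu$ ranging over the probability measures on $T$. We fix $\nu$ and bound the inner infimum.

Let $\vartheta$ have law $\nu$ and, given $\vartheta$, let $Y_1,Y_2,\dots$ be independent with law $P_\vartheta$. Let $I_k$ be the mutual information $I(\vartheta;Y_1,\dots,Y_k)$. It is finite, and $I_1\le H$. For $k=2^j$, put
\[
U:=(Y_1,\dots,Y_k),\qquad U':=(Y_{k+1},\dots,Y_{2k}),\qquad D_j:=I(U;U').
\]
As $U$ and $U'$ are independent given $\vartheta$, the chain rule yields
\[
I_k=I(U;\vartheta,U')=D_j+I(U;\vartheta\mid U')=D_j+I_{2k}-I_k.
\]
Hence
\begin{equation}\label{eq.telescope}
\sum_{j\ge0}2^{-j}D_j=2\sum_{j\ge0}\big(2^{-j}I_{2^j}-2^{-j-1}I_{2^{j+1}}\big)\le2H.
\end{equation}

The estimates $V:=\hat t_j(U)$ and $V':=\hat t_j(U')$ have a common law $\mu_j$, and $I(V;V')\le D_j$. Define
\[
m(v,v'):=\mu_j\big(B(v,d(v,v'))\big).
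\]
For fixed $v$ and $0\le x\le1$, the set $\{v':m(v,v')\le x\}$ has $\mu_j$-measure at most $x$, because it lies in the ball around $v$ through its farthest point. Therefore
\[
\int m^{-1/2}\,d(\mu_j\otimes\mu_j)\le\int_0^1x^{-1/2}dx=2.
\]
The variational inequality $\int g\,dP\le\KL(P,Q)+\log\int e^g\,dQ$, applied to the law of $(V,V')$ and to $\mu_j\otimes\mu_j$, gives
\[
\me\log\frac1{m(V,V')}\le2(D_j+\log2).
\]
For every $t$, given $\vartheta=t$, both $V$ and $V'$ lie in $B(t,r_j(t))$ with probability at least $1/4$. On that event, $B(V,d(V,V'))\subset B(t,3r_j(t))$. Since $\log(1/m)\ge0$ everywhere, we obtain
\begin{equation}\label{eq.onescale}
\sum_t\nu(t)\log\frac1{\mu_j(B(t,3r_j(t)))}\le8(D_j+\log2).
\end{equation}
Let $\mu$ be the sum of $\sum_{j\ge0}2^{-j-2}\mu_j$ and half the uniform measure. By \eqref{eq.telescope} and \eqref{eq.onescale},
\[
\sum_t\nu(t)\Phi(\mu,t)\le\sum_{j\ge0}2^{-j}\big(8D_j+(j+10)\log2\big)\le16H+22\log2.
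\]
Since $22\log2<16$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.est}}\label{sec.est}

We first turn a Majorizing Measure into an experiment. The same construction will serve for convex hulls. Let $T$ be finite with $\Delta:=\Delta(T)>0$, write $\gamma:=\gamma_{\alpha,\beta}(T)$, and choose a measure $\mu$ attaining $\gamma$ up to a factor $2$. Put $\rho_i:=2^{-i}\Delta$ and $\Gamma:=21\gamma$. For $i\ge1$, let
\[
w_i(t):=i+\lceil h_t(\rho_i)\rceil,\qquad a_i(t):=\rho_iw_i(t)^{1/\alpha}/\Gamma.
\]
The integral of $r^{\beta-1}h_t(r)^{\beta/\alpha}$ over $[\rho_{i+1},\rho_i]$ is at least $\rho_i^\beta h_t(\rho_i)^{\beta/\alpha}/(2\beta)$. Also, $w_i(t)^{1/\alpha}\le i+1+h_t(\rho_i)^{1/\alpha}$. So the $\ell_\beta$-norm of $(\rho_iw_i(t)^{1/\alpha})_{i\ge1}$ is at most $3\Delta+6\gamma\le\Gamma$, that is,
\begin{equation}\label{eq.a}
\sum_{i\ge1}a_i(t)^\beta\le1.
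\end{equation}
For integers $i,w\ge1$, define
\[
\pi(i,w):=(\rho_i/\Gamma)^\beta w^{\beta/\alpha-1},\qquad
\pi_i(t):=\pi(i,w_i(t))=a_i(t)^\beta/w_i(t).
\]
An observation from $P_t$ is generated as follows. With probability $\pi_i(t)$, it is the quadruple $(i,w_i(t),u,u')$, where $u$ and $u'$ are drawn independently from $\mu$ conditioned on $B(t,\rho_i)$ and on $B(t,\rho_{i-1})$, respectively. We call $i$ its level. With the remaining probability, the observation is a blank symbol $*$.

\begin{lemma}\label{lem.exp}
There is a probability measure $Q$ with $\KL(P_t,Q)\le6$ for all $t\in T$.
\end{lemma}

\begin{proof}
Take $Q(*):=1/2$ and $Q(i,w,u,u'):=2^{-1-i-w}\mu(u)\mu(u')$. At an observation of level $i$,
\[
\log\frac{dP_t}{dQ}\le(1+i+w_i(t))\log2+2h_t(\rho_i)\le5w_i(t).
\]
Thus $\KL(P_t,Q)\le\log2+5\sum_i\pi_i(t)w_i(t)\le6$ by \eqref{eq.a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.est}]
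For the left inequality, consider any experiment for which the expression in the theorem is finite, and take $\mu$ from Lemma~\ref{lem.fano}. Fix $t$, and set $s_{-1}:=\Delta(T)$ and $s_j:=3r_j(t)$. Since $s_j\to0$, every $r\in(0,\Delta(T))$ belongs to $[s_j,s_{j-1})$ for some $j\ge0$. Moreover, $h_t(r)=0$ for $r\ge\Delta(T)$. By H\"older's inequality,
\begin{align*}
\int_0^\infty r^{\beta-1}h_t(r)^{\beta/\alpha}dr
&\le\sum_{j\ge0}\big(2^{j/\alpha}s_{j-1}\big)^\beta\big(2^{-j}h_t(s_j)\big)^{\beta/\alpha}\\
&\le\Big(\Delta(T)+6\big\Vert(2^{j/\alpha}r_j(t))_{j\ge0}\big\Vert_q\Big)^\beta\big(16(1+H)\big)^{\beta/\alpha}.
\end{align*}

For the right inequality, we may assume $\Delta(T)>0$ and use the family $(P_t)$ constructed above, for which $H\le6$. Let $\hat t_j$ be the point $u$ of an observation of highest level, or an arbitrary point if all observations are blank. If $2^j\pi_i(t)\ge1$, level $i$ occurs with probability at least $1-1/e$, so $r_j(t)\le\rho_i$. Consequently, $\rho_i<r_j(t)\le\rho_{i-1}$ forces $2^j<1/\pi_i(t)$. Grouping the indices $j$ by this value of $i$ and summing geometric series, we get
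\[
\big\Vert(2^{j/\alpha}r_j(t))_j\big\Vert_q
\le K_\alpha\big\Vert(\rho_i\pi_i(t)^{-1/\alpha})_i\big\Vert_q
=K_\alpha\Gamma\big\Vert(a_i(t)^{\beta/q})_i\big\Vert_q\le K_\alpha\Gamma.
\]
This includes the case $q=\infty$. As $\Delta(T)\le5\gamma$, the proof is complete.
\end{proof}

\section{Bounds for Convex Hulls}

A Majorizing Measure on $T$ has no evident extension to $\conv T$, but an experiment has one, namely by mixing. We use this in the first section. The second section deals with $\gamma_{\alpha,1}$ and with optimality. Throughout this part, $1/p+1/\alpha=1$.

\subsection{Proof of Theorem~\ref{thm.hull}}\label{sec.hull}

\begin{proof}[Proof of Theorem~\ref{thm.hull}]
It suffices to bound $\gamma_{\alpha,\alpha}(S)$ for a finite set $S\subset\conv T$. We may therefore assume that $T$ is finite and $\Delta(T)>0$. Take the family $(P_t)$ of Section~\ref{sec.est} with $\beta=1$, so that $\Gamma=21\gamma_{\alpha,1}(T)$. Define an $E$-valued statistic by
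\[
\xi(*):=0,\qquad\xi(i,w,u,u'):=\frac{u-u'}{\pi(i,w)}.
\]
Let $b_i(t)$ be the barycenter of $\mu$ conditioned on $B(t,\rho_i)$. Then $b_i(t)\to t$, and $b:=b_0(t)$ does not depend on $t$. Hence
\begin{equation}\label{eq.mean}
\int\xi\,dP_t=\sum_{i\ge1}(b_i(t)-b_{i-1}(t))=t-b.
\end{equation}
At level $i$ we have $\Vert u-u'\Vert\le3\rho_i$. Using $p-1=p/\alpha$ and \eqref{eq.a},
\begin{equation}\label{eq.moment}
\int\Vert\xi\Vert^pdP_t\le\sum_{i\ge1}\pi_i(t)^{1-p}(3\rho_i)^p=(3\Gamma)^p\sum_{i\ge1}a_i(t)\le(3\Gamma)^p.
\end{equation}

For each $z\in S$, fix a convex combination $z=\sum_t\lambda_tt$ and set $P_z:=\sum_t\lambda_tP_t$. The relations \eqref{eq.mean} and \eqref{eq.moment} pass to $P_z$ by linearity: the mean of $\xi$ is $z-b$, and its $p$-th moment is at most $(3\Gamma)^p$. The bound of Lemma~\ref{lem.exp} passes to $P_z$ by convexity of $\KL(\cdot,Q)$. For independent observations $Y_1,\dots,Y_k$ from $P_z$, symmetrization and the type inequality give
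\[
\me\Big\Vert b+\frac1k\sum_{i=1}^k\xi(Y_i)-z\Big\Vert\le6\tau_p(E)\Gamma k^{-1/\alpha}.
\]
We estimate $z$ by a point of $S$ nearest to $b+k^{-1}\sum_i\xi(Y_i)$, which at most doubles the error. By Markov's inequality, $r_j(z)\le24\tau_p(E)\Gamma2^{-j/\alpha}$. Since $H\le6$ and $\Delta(S)\le\Delta(T)\le\Gamma$, the left inequality of Theorem~\ref{thm.est} with $\beta=\alpha$ proves \eqref{eq.hull}.

For the converse, fix $x_1,\dots,x_k\in E$ and put $R:=(\me\Vert\sum\epsilon_ix_i\Vert^p)^{1/p}$, which we may assume to be positive. Let $X=\pm x_i$, with index and sign independent and uniform. A sum of $k$ independent copies of $X$ has the form $\sum_iN_ix_i$. The law of $(N_i)$ is invariant under permutations and sign changes, and $\me|N_i|\ge(1-1/k)^{k-1}\ge1/e$. By Jensen's inequality, a sum of $k$ or more independent copies of $X$ thus has $L_p$-norm at least $R/e$.

Let $T\subset L_p([0,1];E)$ consist of independent copies $X_{a,c}$ of $X$, where $1\le a\le2k$ and $1\le c\le L$. A Hamming ball of radius $k$ in $\{1,\dots,L\}^{2k}$ has at most $4^kL^k$ elements. So there are at least $(L/4)^k$ words $(c_a)$ at mutual Hamming distance at least $k$. The associated points $(2k)^{-1}\sum_aX_{a,c_a}$ of $\conv T$ are at mutual distance at least $R/(2ek)$. By \eqref{eq.basic} and the assumption,
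\[
\frac Rk\big(k\log(L/4)\big)^{1/\alpha}\le KC\Big(\frac1k\sum_{i=1}^k\Vert x_i\Vert^p\Big)^{1/p}(\log2kL)^{1/\alpha}.
\]
Letting $L\to\infty$ gives $R\le KC(\sum\Vert x_i\Vert^p)^{1/p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.tal} and the Cocube}\label{sec.tal}

We pass from $\gamma_{\alpha,\alpha}$ to $\gamma_{\alpha,1}$ by H\"older's inequality, as is done for ellipsoids in \cite{Tal94,Lederer}.

\begin{lemma}\label{lem.holder}
Every subset $S$ of an $m$-dimensional seminormed space satisfies
\[
\gamma_{\alpha,1}(S)\le K(\log2m)^{1/p}\gamma_{\alpha,\alpha}(S).
\]
\end{lemma}

\begin{proof}
Let $S$ be finite with diameter $\Delta>0$, and let $\mu$ attain $\gamma_{\alpha,\alpha}(S)$ up to a factor $2$. With $r_0:=\Delta/(2m)^2$,
\[
\int_{r_0}^\Delta h_t(r)^{1/\alpha}dr\le\Big(\int_{r_0}^\Delta\frac{dr}r\Big)^{1/p}\Big(\int_0^\infty r^{\alpha-1}h_t(r)dr\Big)^{1/\alpha}
\le4(\log2m)^{1/p}\gamma_{\alpha,\alpha}(S).
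\]
By comparison of volumes, $S$ has a $2^{-i}\Delta$-net of at most $(1+2^{i+1})^m$ points. Let $\mu'$ be the mixture of the uniform measures on these nets with weights $2^{-i}$, $i\ge1$. Then $\log(1/\mu'(B(t,r)))\le Km\log(2\Delta/r)$ for $r\le\Delta$, so the integral for $\mu'$ over $(0,r_0)$ is at most $K\Delta$. We conclude by using the measure $(\mu+\mu')/2$ and the bound $\Delta\le5\gamma_{\alpha,\alpha}(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.tal}]
Inequality \eqref{eq.tal} follows from Lemma~\ref{lem.holder} and Theorem~\ref{thm.hull}.

For \eqref{eq.lower}, we use $J$ blocks. The $j$-th block is $\ell_p^{2^j}$, with unit vectors $e_v$ indexed by the binary words $v$ of length $j$. The block norms are combined in $\ell_s$. Write $a|j$ for the first $j$ letters of a word $a$, and let $T$ consist of the $4^J$ vectors
\[
x_{a,\omega}:=(\omega_1e_{a|1},\dots,\omega_Je_{a|J}),\qquad a\in\{0,1\}^J,\ \omega\in\{-1,1\}^J.
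\]
They have norm $J^{1/s}$, so $\gamma_{\alpha,1}(T)\le3J^{1/s+1/\alpha}$ by \eqref{eq.basic}.

Let $\sigma$ assign a sign to every word of length $1,\dots,J$. Averaging $x_{a,\omega}$ over $a$, with $\omega_j=\sigma(a|j)$, shows that $\conv T$ contains the point $z_\sigma$ whose $j$-th block is $2^{-j}\sum_{|v|=j}\sigma(v)e_v$. If $\sigma$ and $\sigma'$ differ on at least a quarter of the words of length $j$, then
\begin{equation}\label{eq.sep}
\Vert z_\sigma-z_{\sigma'}\Vert\ge\kappa_j:=2^{-j/\alpha}/2.
\end{equation}
For fixed $\sigma'$ and uniformly random $\sigma$, this condition fails with probability at most $\exp(-2^j/8)$, by Hoeffding's inequality.

Now let $\mu$ be any probability measure on the points $z_{\sigma'}$. For $r<\kappa_j$, we have $\me\,\mu(B(z_\sigma,r))\le\exp(-2^j/8)$. By Markov's inequality, $h_{z_\sigma}(r)\ge2^j/16$ with probability at least $1-e^{-1/8}$. Therefore
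\[
\me\int_0^\infty r^{\beta-1}h_{z_\sigma}(r)^{\beta/\alpha}dr
\ge\frac1K\sum_{j=1}^J2^{j\beta/\alpha}\int_{\kappa_{j+1}}^{\kappa_j}r^{\beta-1}dr\ge\frac J{K_\alpha}.
\]
So $\gamma_{\alpha,\beta}(\conv T)\ge J^{1/\beta}/K_\alpha$, which gives \eqref{eq.lower}.
\end{proof}

On the cocube, the distance need not come from a norm at all. For $\theta\in\Theta$, fix a law $P_\theta$ on the $2l$ vertices with mean $\theta$, and let $\overline Y_k$ be the average of $k$ independent draws from it.

\begin{corollary}\label{cor.cocube}
Let $d$ be a pseudometric on $\Theta$ such that
\begin{equation}\label{eq.maurey}
\Delta(\Theta)\le A\quad\text{and}\quad\me\,d(\overline Y_k,\theta)\le\frac A{\sqrt k}\quad\text{for all }\theta\in\Theta,\ k\ge1.
\end{equation}
Then $\gamma_{2,2}(\Theta,d)\le KA\sqrt{\log2l}$. If $d$ is induced by a seminorm, then also $\gamma_{2,1}(\Theta,d)\le KA\log2l$. Both bounds are attained, up to a universal constant, by a seminorm.
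\end{corollary}

\begin{proof}
Given a finite set $S\subset\Theta$, estimate $\theta\in S$ by a point of $S$ nearest to $\overline Y_k$. Then $H\le\log2l$ and $r_j(\theta)\le4A2^{-j/2}$. The upper bounds follow from Theorem~\ref{thm.est} and Lemma~\ref{lem.holder}.

For optimality, the case $l=1$ is trivial, and otherwise we may ignore coordinates and assume $2l=4^J$. The set $T$ of the preceding proof is symmetric, so $\conv T$ is a linear image of $\Theta$, with vertices mapped onto $T$. We now use the norm $\max_j|z^{(j)}|_j$, where $z^{(j)}$ is the $j$-th block of $z$ and
\[
|y|_j:=\sup\{\langle y,u\rangle:\Vert u\Vert_2\le1,\ \Vert u\Vert_\infty\le2^{-j/2}\}=2^{-j/2}\Vert y\Vert_1.
\]
Let $W_j$ be the norm of the $j$-th block of the image of $\overline Y_k-\theta$. Since $|\cdot|_j\le\Vert\cdot\Vert_2$, we have $\me W_j\le k^{-1/2}$. Changing one draw changes $W_j$ by at most $2^{1-j/2}/k$, so $\operatorname{Var}W_j\le2^{-j}/k$ by the Efron--Stein inequality. Thus
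\[
\me\max_jW_j\le k^{-1/2}+\Big(\sum_j\operatorname{Var}W_j\Big)^{1/2}\le2k^{-1/2},
\]
and \eqref{eq.maurey} holds with $A=2$. The separation \eqref{eq.sep} remains true with $\alpha=2$. As before, $\gamma_{2,\beta}(\Theta,d)\ge J^{1/\beta}/K$ for $\beta=1,2$.
\end{proof}

Condition \eqref{eq.maurey} is the approximation property from which the entropy estimates in \cite{Carl,Lederer} are derived. So wherever the empirical method works on the cocube, it already yields a Majorizing Measure.

\section{Bounds for Rademacher Processes}

In this part, we first prove the bound for quadratic processes over an arbitrary set. We then specialize to models indexed by the cocube.

\subsection{Proof of Theorem~\ref{thm.sq}}\label{sec.sq}

We stop the chain of each coordinate once that coordinate is known to relative accuracy $\delta$, following an idea of Haviv and Regev \cite{HR}. The links are averaged over balls, as in PAC-Bayesian chaining \cite{AB}.

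\begin{proof}[Proof of Theorem~\ref{thm.sq}]
There are only finitely many sign vectors, so we may assume that $F$ is finite, with diameter $\Delta>0$ in the supremum norm. Let $\mu$ attain $\gamma:=\gamma_{2,2}(F,\Vert\cdot\Vert_\infty)$ up to a factor $2$. Put $\rho_j:=2^{-j}\Delta$, $\eta:=\delta/44$ and $\chi_j(y):=\min(y,\rho_j/\eta)^2$ for $y\ge0$. For $j\ge1$ and $u,u'\in F$, define coordinatewise
\[
v_j(u,u'):=\chi_j\big((|u|-\rho_j)_+\big)-\chi_j\big((|u'|-\rho_{j-1})_+\big)\in\mr^n.
\]
Let $f\in F$, take arbitrary $u_j\in B(f,\rho_j)$ for $j\ge0$, and write $v_j:=v_j(u_j,u_{j-1})$. We claim that, with $L:=K\log(2/\delta)$,
\begin{equation}\label{eq.links}
\Big\Vert f^2-\sum_{j\ge1}v_j\Big\Vert_1\le\frac\delta2\Vert f\Vert_2^2,\qquad
\sum_{j\ge1}\frac{\Vert v_j\Vert_2^2}{\rho_j^2}\le L\Vert f\Vert_2^2.
\end{equation}

Fix a coordinate $i$, and put $y:=|f_i|$ and $y_j:=(|u_{j,i}|-\rho_j)_+$. Then $y-2\rho_j\le y_j\le y$. Since $0\in F$, also $y\le\Delta$ and $y_0=0$. The functions $g_j:=\chi_j-\chi_{j+1}$ therefore satisfy
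\[
\sum_{j\ge0}g_j(y)=y^2,\qquad\sum_{j\ge0}g_j(y_j)=\sum_{j\ge1}v_{j,i}.
\]
Each $g_j$ is $2\rho_j/\eta$-Lipschitz and vanishes on $[0,\rho_j/(2\eta)]$. So the two sums differ by at most
\[
\sum_{j:\,\rho_j<2\eta y}\frac{4\rho_j^2}\eta\le22\eta y^2=\frac\delta2y^2.
\]
Next, $y_j$ and $y_{j-1}$ both lie in $[(y-4\rho_j)_+,y]$. Hence $|v_{j,i}|\le\min(y^2,8y\rho_j)$, and $v_{j,i}=0$ if $\rho_j\le\eta y/2$. It follows that
\[
\sum_{j\ge1}\frac{v_{j,i}^2}{\rho_j^2}\le\sum_{j:\,\rho_j>y}\frac{y^4}{\rho_j^2}+64y^2\,\big|\{j:\eta y/2<\rho_j\le y\}\big|\le Ly^2.
\]
Summing over $i$ proves \eqref{eq.links}.

Let $\lambda:=\delta/L$ and
\[
Z_j:=\iint\exp\left(\frac{\lambda|\langle\epsilon,v_j(u,u')\rangle|}{\rho_j^2}-\frac{\lambda^2\Vert v_j(u,u')\Vert_2^2}{2\rho_j^4}\right)d\mu(u)\,d\mu(u').
\]
These variables do not depend on $f$, and $\me Z_j\le2$ because $\me e^{\langle\epsilon,x\rangle}\le e^{\Vert x\Vert_2^2/2}$. Let $\Av$ denote the average over independent points $u_j$ drawn from $\mu$ conditioned on $B(f,\rho_j)$. Restricting the double integral to $B(f,\rho_j)\times B(f,\rho_{j-1})$ and applying Jensen's inequality, we find
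\[
\Av|\langle\epsilon,v_j\rangle|\le\frac\lambda2\Av\frac{\Vert v_j\Vert_2^2}{\rho_j^2}+\frac{\rho_j^2}\lambda\big(2h_f(\rho_j)+\log(1+Z_j)\big).
\]
Together with \eqref{eq.links} and $\sum_j\rho_j^2h_f(\rho_j)\le K\gamma^2$, this gives for every $f\in F$
\[
\Big|\sum_i\epsilon_if_i^2\Big|-\delta\Vert f\Vert_2^2\le\frac L\delta\Big(K\gamma^2+\sum_{j\ge1}\rho_j^2\log(1+Z_j)\Big).
\]
The last sum has expectation at most $\Delta^2\le25\gamma^2$.
\end{proof}

\subsection{Models on the Cocube and an Example}

We consider two kinds of models. The first has several linear indices, like the two-index model of \cite{Lederer}. The second has no structure apart from smoothness.

\begin{corollary}\label{cor.models}
Let $\phi_1,\dots,\phi_n:\Theta\to\mr$ vanish at $0$, and let $0<\delta\le1$. Then
\[
\me\sup_{\theta\in\Theta}\left(\Big|\sum_{i=1}^n\epsilon_i\phi_i(\theta)^2\Big|-\delta\sum_{i=1}^n\phi_i(\theta)^2\right)\le K\frac{\log(2/\delta)}\delta M^2W
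\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\phi_i(\theta)=g_i((X_1\theta)_i,\dots,(X_m\theta)_i)$ with $X_1,\dots,X_m\in\mr^{n\times l}$ and with contractions $g_i$ for the supremum norm on $\mr^m$. Here
\[
W=\log(2mn)\,\gamma_{2,1}(\{\pm y_1,\dots,\pm y_l\},\Vert\cdot\Vert_\infty)^2,
\]
where $y_j\in\mr^{mn}$ collects the $j$-th columns of the matrices.
\item[(b)] The $\phi_i$ are twice continuously differentiable, with $|\partial_j\phi_i|\le A$ and $|\partial_j\partial_{j'}\phi_i|\le A/M$ on $\Theta$ for all $i,j,j'$. Here $W=A^2\log(2n)\log(2l)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm.sq}, we need to show that $F:=\{(\phi_i(\theta))_i:\theta\in\Theta\}$ satisfies $\gamma_{2,2}(F,\Vert\cdot\Vert_\infty)^2\le KM^2W$.

In case (a), $F$ is a contractive image of $M\conv\{\pm y_j\}\subset\ell_\infty^{mn}$. Since $\tau_2(\ell_\infty^{mn})\le K\sqrt{\log2mn}$, the claim follows from Theorem~\ref{thm.hull}.

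In case (b), we verify \eqref{eq.maurey} for $d(\theta,\theta'):=\max_i|\phi_i(\theta)-\phi_i(\theta')|$ by the argument of \cite[Section 3]{GGP}. Write $\theta$ as an average of $k$ copies of itself, and replace these one at a time by the random vertices. Each step stays in $\Theta$, has conditional mean zero, and has $\ell_1$-norm at most $2M/k$. Taylor's formula thus gives $|\me\phi_i(\overline Y_k)-\phi_i(\theta)|\le2AM/k$. By the bounded differences inequality, $\phi_i(\overline Y_k)-\me\phi_i(\overline Y_k)$ is sub-Gaussian with variance factor $A^2M^2/k$. So $\me\,d(\overline Y_k,\theta)\le KAM\sqrt{\log(2n)/k}$. The diameter is at most $2AM$, and Corollary~\ref{cor.cocube} applies.
\end{proof}

\begin{example}
Let $x_1,\dots,x_n$ be independent copies of a bounded random vector $x\in\mr^l$. Put $\Sigma:=\me xx^T$ and $\hat\Sigma:=n^{-1}\sum x_ix_i^T$, and let $G$ be the $\gamma_{2,1}$-functional of the $2l$ signed coordinates of $x$, regarded as points of $L_\infty$. Symmetrization with an independent sample and case (a) give
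\[
\me\sup_{\Vert\theta\Vert_1\le1}\Big(|\theta^T(\hat\Sigma-\Sigma)\theta|-\delta\,\theta^T(\hat\Sigma+\Sigma)\theta\Big)
\le K\frac{\log(2/\delta)}\delta\,\frac{G^2\log2n}n.
\]
Hence, on the cone $\Vert\theta\Vert_1^2\le s\,\theta^T\Sigma\theta$, the two quadratic forms agree up to a factor $2$ with probability at least $0.99$ once $n\ge KsG^2\log2n$. If the coordinates are bounded by one, then $G^2\le K\log2l$. For bounded orthonormal systems, a bound with two logarithms was recently obtained by Burstein, Iosevich and Krause \cite{BIK}, using entropic descent. For correlated coordinates, $G$ can stay bounded as $l\to\infty$. This happens, for instance, if they are the values at $l$ points of a random function on $[0,1]$ with bounded H\"older norm.
\end{example}

\section{Conclusion}

Up to constants, constructing a Majorizing Measure is the same problem as designing an experiment with little information and good estimators. Experiments can be mixed, and this gives an Ellipsoid Theorem for convex hulls in every space of type $p$, without uniform convexity or an enveloping ellipsoid. The index $\beta=\alpha$ is optimal over this class of spaces. In an individual space it can be smaller: in a Hilbert space, $\beta=1$ is admissible by the Gaussian theory, which our argument does not recover. We leave open how the best index depends on the geometry of a given space.

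\end{document}
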